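\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mS}{{\mathbb S}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{Existence and uniqueness of rotating covariance paths under a condition-number bound: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ning on covariance paths generated by system matrices with rotating eigenspaces. The theorem states that exactly one such path joins two given positive definite matrices, provided that a scalar parameter $\alpha$ satisfies an explicit bound. After a linear change of variable, elementary Frobenius-norm estimates reduce it to the contraction principle. The proof applies whenever $|\alpha|(\kappa_0-1)(\kappa_1-1)<2\sqrt{\kappa_0\kappa_1}$, where $\kappa_0,\kappa_1$ are the condition numbers of the endpoints. This hypothesis is weaker than the original one. Two examples with $2\times2$ matrices show that the constant $2$ cannot be increased.
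\end{abstract}

\section{Introduction}

Smooth paths of positive definite matrices serve as models for the covariance of non-stationary time series, such as those recorded in functional brain imaging. Ning \cite{Ning2018} obtained such paths as state covariances of linear systems $\dot{\boldsymbol x}_t=A_t\boldsymbol x_t$. The main family in that work comes from the problem
\begin{align}\label{eq:control}
\min_{P_t,A_t}\left\{\int_0^1\big(\|(A_t)_{\rm s}\|_{\rm F}^2+\epsilon\|(A_t)_{\rm a}\|_{\rm F}^2\big)dt \;\Big|\; \dot P_t=A_tP_t+P_tA_t',\ P_0,P_1\mbox{ given}\right\},
\end{align}
where $\epsilon>0$ and the subscripts ${\rm s},{\rm a}$ indicate symmetric and skew-symmetric parts. The extremals found in \cite{Ning2018} are
\begin{align}\label{eq:path}
P_t=T_tP_0T_t',\qquad T_t=e^{t\alpha(P_0\Pi-\Pi P_0)}e^{-tP_0\Pi},
\end{align}
where $\alpha=(1+\epsilon)/(2\epsilon)$ and the symmetric matrix $\Pi$ is the initial co-state. Formula \eqref{eq:path} makes sense for every real $\alpha$, and $\alpha=0$ gives the Fisher-Rao geodesics. The path reaches a prescribed $P_1$ exactly when
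\begin{align}\label{eq:end}
e^{\alpha(P_0\Pi-\Pi P_0)}e^{-P_0\Pi}P_0e^{-\Pi P_0}e^{\alpha(\Pi P_0-P_0\Pi)}=P_1.
\end{align}

The main theorem on these paths \cite[Theorem 2]{Ning2018} says that \eqref{eq:end} has exactly one symmetric solution if
\begin{align}\label{eq:Ning}
|\alpha|<\max\left\{\frac{\lmin(P_0)\lmin(P_1)}{\|P_0\|_{\rm a}\lmax(P_1)},\ \frac{\lmin(P_0)\lmin(P_1)}{\|P_1\|_{\rm a}\lmax(P_0)}\right\}.
\end{align}
Here $\|P\|_{\rm a}$ is the maximum of $\|\Delta P-P\Delta\|/\|\Delta\|$ over symmetric $\Delta\neq0$, and a fraction with zero denominator is $+\infty$. The norm $\|\cdot\|$ is not named in \cite{Ning2018}. We allow any norm that depends only on the singular values, which includes the spectral and Frobenius norms.

The only earlier proof known to us is the one in \cite{Ning2018}. It linearizes a logarithmic form of \eqref{eq:end} by means of integral formulas for the derivatives of the matrix exponential and logarithm. It then estimates the resulting double integrals, inverts the linearization, and continues the solution from $\alpha=0$ along a differential equation. This gives the first term in \eqref{eq:Ning}. The second term requires a further argument, in which the path and its co-state are reversed in time.

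In this paper, we keep the logarithmic form but use $P_0^{1/2}\Pi P_0^{1/2}$, up to a scalar factor, as the unknown. We compare logarithms through a trace expression that is invariant under congruence, so that $P_0$ cancels from that step. Each endpoint then contributes one factor to a global Lipschitz constant, and the contraction principle gives the theorem. No linearization, continuation or time reversal is needed, and no result of \cite{Ning2018} is used.

Section \ref{sec:proof} contains the whole proof, in Lemma \ref{lem:log}, Theorem \ref{thm:main} and Corollary \ref{cor:Ning}. Section \ref{sec:example} examines the sharpness of the new bound. Section \ref{sec:discussion} discusses related work and the sources of the ideas.

Regarding notation, $\mS^n$ and $\mS^n_{++}$ are the real symmetric and the positive definite $n\times n$ matrices. A prime denotes transposition and $\|\cdot\|_{\rm F}$ is the Frobenius norm. For $P\in\mS^n_{++}$, with extreme eigenvalues $\lmin(P)$ and $\lmax(P)$, we write
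\[
\kappa(P):=\frac{\lmax(P)}{\lmin(P)},\qquad s(P):=\sqrt{\kappa(P)}-\frac1{\sqrt{\kappa(P)}}=\frac{\kappa(P)-1}{\sqrt{\kappa(P)}},
\]
and we abbreviate $\kappa_i=\kappa(P_i)$.

\section{Contraction-based analysis of covariance paths}\label{sec:proof}

\subsection{On the logarithm of a rotated covariance matrix}

For $P\in\mS^n_{++}$ and $Z\in\mR^{n\times n}$, define
\[
L_P(Z):=P^{1/2}ZP^{-1/2}-P^{-1/2}ZP^{1/2}.
\]
In an orthonormal eigenbasis of $P$, with eigenvalues $\lambda_i$, this linear map multiplies the $(i,j)$ entry of $Z$ by $\sqrt{\lambda_i/\lambda_j}-\sqrt{\lambda_j/\lambda_i}$. Therefore
\begin{align}\label{eq:L}
\|L_P(Z)\|_{\rm F}\leq s(P)\|Z\|_{\rm F}.
\end{align}

\begin{lemma}\label{lem:log}
Let $P\in\mS^n_{++}$, let $G\in\mR^{n\times n}$ be invertible, and let $U,V$ be orthogonal. Then $A=GUPU'G'$ and $B=GVPV'G'$ satisfy
\[
\|\log A-\log B\|_{\rm F}\leq s(P)\|U-V\|_{\rm F}.
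\]
\end{lemma}

\begin{proof}
Take spectral decompositions $A=\sum_ie^{a_i}\boldsymbol u_i\boldsymbol u_i'$ and $B=\sum_je^{b_j}\boldsymbol v_j\boldsymbol v_j'$. Then $\boldsymbol u_i'(\log A-\log B)\boldsymbol v_j=(a_i-b_j)\boldsymbol u_i'\boldsymbol v_j$. Since $x^2\leq e^x+e^{-x}-2$ for real $x$,
\begin{align}
\|\log A-\log B\|_{\rm F}^2&\leq\sum_{i,j}\big(e^{a_i-b_j}+e^{b_j-a_i}-2\big)(\boldsymbol u_i'\boldsymbol v_j)^2\nonumber\\
&=\trace(AB^{-1})+\trace(A^{-1}B)-2n.\label{eq:trace}
\end{align}
The matrix $G$ cancels from both traces. With $W=U'V$, the last line equals
\[
\trace(PWP^{-1}W')+\trace(P^{-1}WPW')-2\trace(WW')=\|L_P(W)\|_{\rm F}^2.
\]
Finally, $L_P(W)=L_P(W-I)$ and $\|W-I\|_{\rm F}=\|U-V\|_{\rm F}$, so \eqref{eq:L} gives the claim.
\end{proof}

We also need the standard fact that skew-symmetric matrices $K,M$ satisfy
\begin{align}\label{eq:exp}
\|e^K-e^M\|_{\rm F}\leq\|K-M\|_{\rm F}.
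\end{align}
It holds because $e^K-e^M=\int_0^1e^{tK}(K-M)e^{(1-t)M}dt$, where the exponentials are orthogonal.

\subsection{On the solution of the endpoint equation}

\begin{thm}\label{thm:main}
Let $P_0,P_1\in\mS^n_{++}$ and $\alpha\in\mR$ satisfy
\begin{align}\label{eq:new}
|\alpha|\,s(P_0)\,s(P_1)<2.
\end{align}
Then \eqref{eq:end} has exactly one solution $\Pi\in\mS^n$.
\end{thm}

\begin{proof}
The substitution $X=-2P_0^{1/2}\Pi P_0^{1/2}$ is a bijection of $\mS^n$. From $-P_0\Pi=\frac12P_0^{1/2}XP_0^{-1/2}$ and its transpose, we get
\[
e^{-P_0\Pi}P_0e^{-\Pi P_0}=P_0^{1/2}e^XP_0^{1/2},\qquad \Pi P_0-P_0\Pi=\tfrac12L_{P_0}(X).
\]
The second matrix is skew-symmetric, so $U_X:=\exp\big(\frac\alpha2L_{P_0}(X)\big)$ is orthogonal. Equation \eqref{eq:end} now reads $U_X'P_0^{1/2}e^XP_0^{1/2}U_X=P_1$. Since $\exp:\mS^n\to\mS^n_{++}$ is a bijection, this is equivalent to
\begin{align}\label{eq:F}
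X=F(X):=\log\big(P_0^{-1/2}U_XP_1U_X'P_0^{-1/2}\big).
\end{align}
For any $X,Y\in\mS^n$, we apply Lemma \ref{lem:log}, \eqref{eq:exp} and \eqref{eq:L} in turn:
\begin{align*}
\|F(X)-F(Y)\|_{\rm F}&\leq s(P_1)\|U_X-U_Y\|_{\rm F}\\
&\leq\tfrac{|\alpha|}2s(P_1)\|L_{P_0}(X-Y)\|_{\rm F}\\
&\leq\tfrac{|\alpha|}2s(P_0)s(P_1)\|X-Y\|_{\rm F}.
\end{align*}
By \eqref{eq:new}, $F$ is a contraction of the complete space $\mS^n$. Hence it has exactly one fixed point.
\end{proof}

The original theorem is a special case.

\begin{cor}[Ning]\label{cor:Ning}
If $P_0,P_1\in\mS^n_{++}$ and $\alpha\in\mR$ satisfy \eqref{eq:Ning}, then \eqref{eq:end} has exactly one solution $\Pi\in\mS^n$.
\end{cor}

\begin{proof}
If an endpoint is a multiple of $I$, then the left side of \eqref{eq:new} is zero. Otherwise, let $\boldsymbol u,\boldsymbol v$ be unit eigenvectors of $P_i$ for its largest and smallest eigenvalues. The matrix $\Delta=\boldsymbol v\boldsymbol u'+\boldsymbol u\boldsymbol v'$ satisfies
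\[
\Delta P_i-P_i\Delta=\big(\lmax(P_i)-\lmin(P_i)\big)(\boldsymbol v\boldsymbol u'-\boldsymbol u\boldsymbol v').
\]
The two matrices $\boldsymbol v\boldsymbol u'\pm\boldsymbol u\boldsymbol v'$ have the same singular values, so $\|P_i\|_{\rm a}\geq(\kappa_i-1)\lmin(P_i)$. Thus \eqref{eq:Ning} implies $|\alpha|(\kappa_0-1)\kappa_1<1$ or $|\alpha|(\kappa_1-1)\kappa_0<1$. In either case $|\alpha|s(P_0)s(P_1)<1/\sqrt{\kappa_0\kappa_1}<2$.
\end{proof}

When neither endpoint is a multiple of $I$, the last line shows that \eqref{eq:new} enlarges the interval of admissible $\alpha$ by a factor of at least $2\sqrt{\kappa_0\kappa_1}$.

\section{Examples}\label{sec:example}

This section tests the constant in \eqref{eq:new} and is not needed for the proof above. Let $r>0$, let $P_0=\diag(e^r,e^{-r})$, and let $P_1$ be $P_0$ or $P_0^{-1}$. Then $s(P_0)=s(P_1)=s:=2\sinh r$, and
\[
U_X=R_\theta:=\left[\begin{matrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{matrix}\right],\qquad\theta=\tfrac12\alpha sX_{12}.
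\]
Put $Q_\theta=P_0^{-1/2}R_\theta P_1R_\theta'P_0^{-1/2}$. The equivalence of \eqref{eq:end} and \eqref{eq:F} holds for all $\alpha$. Hence the solutions of \eqref{eq:end} correspond one-to-one, through $X=\log Q_\theta$, to the real roots of
\begin{align}\label{eq:scalar}
\theta=g(\theta):=\tfrac12\alpha s(\log Q_\theta)_{12}.
\end{align}
Since $\det Q_\theta=1$, the eigenvalues of $Q_\theta$ are $e^{\pm d}$, where $d\geq0$ is a continuous even function of $\theta$. Interpolating the logarithm at these eigenvalues gives $\log Q_\theta=\frac d{\sinh d}\big(Q_\theta-(\cosh d)I\big)$, where the fraction is $1$ at $d=0$. Also $(Q_\theta)_{12}=\mp s\sin\theta\cos\theta$, with the minus sign for $P_1=P_0$. Therefore
\begin{align}\label{eq:g}
g(\theta)=\mp\frac{\alpha s^2}2\,\frac d{\sinh d}\,\sin\theta\cos\theta.
\end{align}
This function is odd, continuous and bounded. If $m:=\lim_{\theta\to0}g(\theta)/\theta$ exceeds $1$, the intermediate value theorem gives a positive and a negative root of \eqref{eq:scalar}, besides $\theta=0$.

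\subsection{Equal endpoints}

For $P_1=P_0$, we have $d=0$ at $\theta=0$, so $m=-\alpha s^2/2$. This proves the following proposition.

\begin{prop}\label{prop:equal}
Let $P_0=P_1=\diag(e^r,e^{-r})$ with $r>0$. If $\alpha\,s(P_0)s(P_1)<-2$, then \eqref{eq:end} has at least three solutions in $\mS^2$.
\end{prop}

Thus Theorem \ref{thm:main} fails if $2$ is replaced by any larger constant.

\subsection{Endpoints with exchanged eigenvalues}

Proposition \ref{prop:equal} uses negative $\alpha$, whereas $\epsilon>0$ in \eqref{eq:control} corresponds to $\alpha>\frac12$. The next example covers that range.

\begin{prop}\label{prop:swap}
Let $P_0=\diag(e^r,e^{-r})$ and $P_1=P_0^{-1}$ with $0<r\leq1$, and let $\alpha>0$. Then \eqref{eq:end} has exactly one solution in $\mS^2$ if and only if $2\alpha r\tanh r\leq1$.
\end{prop}

\begin{proof}
Here $2\cosh d=\trace Q_\theta=2+s^2\cos^2\theta$, that is, $\sinh(d/2)=|\cos\theta|\sinh r$. Hence $d\leq2r$, with equality at $\theta=0$, and \eqref{eq:g} gives $m=2\alpha r\tanh r$. If $m>1$, there are at least three solutions. Now let $m\leq1$. Since $x/\cosh x$ increases on $[0,1]$, every $\theta\neq0$ satisfies
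\[
|g(\theta)|=\alpha s\,\frac{d/2}{\cosh(d/2)}\,|\sin\theta|\leq m|\sin\theta|<|\theta|.
\]
So $\theta=0$ is the only root of \eqref{eq:scalar}.
\end{proof}

At the threshold of Proposition \ref{prop:swap}, we have $\alpha s^2=\sinh(2r)/r$. As $r\to0$, this tends to $2$ while $\alpha\to\infty$. Hence the constant in \eqref{eq:new} is also optimal when only $\epsilon>0$ is allowed.

The endpoints $\diag(1,2)$ and $\diag(2,1)$ were studied numerically in \cite[Section V-A]{Ning2018}, where two branches of solutions were seen to merge near $\epsilon=0.13$. For this pair, \eqref{eq:Ning} requires $|\alpha|<\frac12$ and so covers no positive $\epsilon$. Theorem \ref{thm:main} covers $|\alpha|<4$, and hence all $\epsilon>1/7\approx0.143$. A common scaling of the endpoints and an exchange of coordinates do not alter the number of solutions, so Proposition \ref{prop:swap} applies with $r=\frac12\log2$ and $\tanh r=\frac13$. For $\epsilon>0$, the solution is therefore unique exactly when
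\[
\epsilon\geq\frac{\log2}{6-\log2}\approx0.1306,
\]
which accounts for the observed value.

\section{Discussion}\label{sec:discussion}

We have derived the existence and uniqueness theorem of \cite{Ning2018}, under the weaker hypothesis \eqref{eq:new}, from a Lipschitz bound for the map $F$. As in the original theorem, the conclusion concerns the endpoint equation \eqref{eq:end}. We have not addressed optimality in \eqref{eq:control}.

The proof has two further consequences. First, under \eqref{eq:new} the iteration $X_{k+1}=F(X_k)$ converges from every initial matrix in $\mS^n$, and each step multiplies the error by at most $\frac12|\alpha|s(P_0)s(P_1)$. Second, existence alone needs no bound on $\alpha$. By Lemma \ref{lem:log}, the continuous map $F$ sends all of $\mS^n$ into the closed ball of radius $2\sqrt n\,s(P_1)$ about $F(0)$, so Brouwer's theorem provides a fixed point in that ball.

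Several ingredients come from earlier work. The idea of solving \eqref{eq:end} for the inner exponential and taking a logarithm is due to Ning, and \eqref{eq:F} is \cite[eq.~(52)]{Ning2018} written in the variable $X$. The expansion in two eigenbases in Lemma \ref{lem:log} is a classical device, used for instance by Hoffman and Wielandt \cite{HW1953} and in the usual proof of Klein's inequality. The right side of \eqref{eq:trace} is twice the Jeffreys divergence between the zero-mean Gaussian distributions with covariances $A$ and $B$. We do not claim inequality \eqref{eq:trace} as new. It also follows from the exponential metric increasing property $\|\log A-\log B\|_{\rm F}\leq\|\log(A^{-1/2}BA^{-1/2})\|_{\rm F}$ \cite[Theorem 6.1.4]{Bhatia2007}. That property suggested our choice of variable, although the proof does not use it.

Products of two exponentials similar to $T_t$ describe the geodesics of invariant metrics on the general linear group. Martin and Neff \cite{MN} give an elementary treatment of these geodesics, including the existence of length minimizers. Sabbagh, Eldesoukey, Abdelgalil and Georgiou \cite{Sabbagh2025,Sabbagh2026} prove existence of minimizers for related covariance steering problems with other costs, without asserting uniqueness. A version of \eqref{eq:control} with stochastic input is studied in \cite{NingStoch}. Our argument depends on the closed form \eqref{eq:path} and does not cover these variants.

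\end{document}
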